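# Decentralized Certified Unlearning on Views: A Correction and a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Certified unlearning asks that the outcome of a deletion request be statistically close to a computation that never saw the deleted data. Lamri and Maniatakos proposed a random-walk method, RR-DU, for networks of $N$ clients. Their main theorem asserts that restricting an observer to its own view improves the certificate by a factor $\sqrt{\ln N/N}$. We show that (i) the theorem is false as printed, for two independent reasons, so it has no proof at full strength; (ii) after two changes to the noise, the claimed bound holds for smooth convex losses and every fixed routing probability, over an explicit range of horizons; and (iii) the same technique strengthens their deletion-capacity bound for private training. The proof of (ii) uses one Gaussian change of variables and Chernoff bounds. It needs no Rényi divergence, amplification theorem or composition theorem.

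## 1. Introduction

Machine unlearning aims to erase the effect of a forget set on a trained model without retraining. In a decentralized network, each client sees only the messages it handles, so one may hope to certify unlearning with less noise than a fully informed observer would require.

Lamri and Maniatakos [1] pursue this idea with RR-DU. A token carrying the model makes $T$ hops. Each hop visits the unlearning client $u$ with probability $p$, and only $u$ adds noise. Put
$$\mu:=pT\,\frac{\ln N}{N}.$$
Their main result [1, Theorem 5.1] states that if a single visit has privacy parameters $(\varepsilon_0,\delta_0)$, then every other client's view is certified with
$$\varepsilon=O\big(\varepsilon_0\sqrt{\mu\ln(1/\delta')}\big),\qquad \delta=O(\mu\delta_0)+\delta'.\tag{1}$$
For gradients bounded by $L$, they deduce the noise scale [1, Corollary 5.2]
$$\sigma=\Theta\Big(\frac L\varepsilon\sqrt{\mu\ln(1/\delta)}\Big).\tag{2}$$

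We ask whether (1) has an elementary proof. **For RR-DU as defined in [1], it has no proof, because it is false.** We therefore prove (1) for a repaired algorithm and show why each repair is needed.

Our **contributions** are the following.

- *Counterexamples.* RR-DU can reveal the trained model before any noise is added. Even from a data-independent start, its noiseless hops give no amplification in the worst case (Propositions 4.1 and 4.2).
- *Algorithm.* We perturb the starting model once and let the other clients add noise.
- *Short proof.* We prove (1) and (2) for the repaired algorithm by cutting the route into independent blocks (Theorem 5.2 and Corollary 5.3). If the other clients stay noiseless, we obtain the unamplified bound, without convexity (Corollary 5.4).
- *Capacity.* For long enough horizons, we strengthen the other theorem of [1], on the deletion capacity of private training (Theorem 3.3).

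## 2. Related Work

**Private Decentralized Learning.** The closest work is by Cyffers and Bellet [2]. They introduced network differential privacy and obtained the factor $\ln N/N$ for a uniform walk in which *every* client adds noise. Their proof combines amplification by iteration [3] with weak convexity of Rényi divergence, composition, and conversion to $(\varepsilon,\delta)$. The argument in [1] invokes their result. Extensions to general graphs [4] and to $f$-DP [5] also bound a mixture for one visit and then compose over visits.

Several of our ingredients are borrowed. Spreading a discrepancy evenly over later noise is the idea of Feldman et al. [3], and explicit coupling versions appear in [6, 7]. Paying for such a coupling by a change of measure goes back to Arnaudon, Thalmaier and Wang [8]; Altschuler and Chewi [9] connect the two methods. The harmonic sum behind $\ln N/N$ is from [2], which also cuts the walk at extra times in its analysis of summation. Our addition is to cut whenever the token returns to $u$ or reaches the observer. The blocks then use disjoint noise and have i.i.d. costs, so one change of measure handles the whole view.

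**Certified Unlearning.** Deletion capacity is due to Sekhari et al. [10], and Huang and Canonne [11] determined it for centralized private training. Our initial perturbation is standard output perturbation, as in [10, 12]. Wu et al. [13] study decentralized unlearning with a certificate on the collection of local models. We keep the view-based definition of [1].

## 3. Problem Statement

There are $N\ge2$ clients on a complete graph. Client $w$ holds a dataset $D_w$ of size $n_w$, with average loss $\ell_w$, and $D=\bigcup_wD_w$. Training outputs a model in a closed convex set $\Theta\subset\mathbb R^d$ of diameter $R$. Client $u$ asks to delete $D_f\subset D_u$, where $|D_f|=m$.

We call the loss *regular* if every $\ell(\cdot;z)$ is convex and $\beta$-smooth on $\mathbb R^d$, with $\|\nabla\ell\|\le L$. Throughout, $\delta\in(0,1)$ and $\lambda:=\ln(3/\delta)>1$.

**Decentralized Formulation.** The *view* $O_v$ consists of the messages that client $v$ sends or receives, with their senders and receivers.

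**Definition 3.1 (Decentralized certified unlearning, DCU [1]).** A training algorithm $\mathcal A$ and an unlearning algorithm $\mathcal U$ are $(\varepsilon,\delta)$-DCU if there is a certifier $\mathcal C$ such that, for all inputs, all $v\ne u$ and all events $E$,
$$\mathbb P[O_v(\mathcal U(D_f,\mathcal A(D)))\in E]\le e^\varepsilon\,\mathbb P[O_v(\mathcal C(D\setminus D_f))\in E]+\delta,$$
and likewise with the two views exchanged.

The certifier receives only the retained data and the public parameters, which include the identity of $u$. As in [1], only the transcript of $\mathcal U$ is certified.

**Definition 3.2 (Deletion capacity [1, 10]).** Let the records be i.i.d., with population risk $\mathcal L$ and minimum $\mathcal L^*$ over $\Theta$. The capacity at tolerance $\gamma$ is the largest $m$ for which deletions of up to $m$ records are certified and the unlearned model $\theta$ satisfies $\mathbb E\max_{|D_f|\le m}(\mathcal L(\theta)-\mathcal L^*)\le\gamma$. It is zero if there is no such $m$.

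**Unlearning via Differential Privacy.** Network-private SGD starts from a fixed point. At each hop, a uniformly random client takes a projected stochastic gradient step, with $\mathcal N(0,\sigma^2I)$ added to the gradient. A client without data uses gradient zero. Unlearning does nothing, and the certifier is $\mathcal A(D\setminus D_f)$.

**Theorem 3.3 (Deletion capacity of private training).** *Let the loss be regular and $\varepsilon\le1$. Put*
$$H=2+\ln T,\qquad B=\frac{\gamma^2\varepsilon^2}{2^{10}R^2L^2H^2d\lambda}.$$
*Suppose $T\ge2\lambda/B$ and $\sqrt T\ge2\beta R^2H/\gamma$. With suitable noise and stepsizes, network-private SGD has deletion capacity at least $\lfloor BN/4\rfloor$. This holds even if $D_f$ is spread over several clients and the whole transcript is public.*

*Proof sketch.* Shift the noise to cancel each affected update, and bound the excess risk by optimization error plus stability. See Appendix B.4.

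The bound in [1, Theorem 3.5], where $\gamma$ is a constant, is $\widetilde\Omega(X)$ with
$$X=\frac{\varepsilon}{RLH}\sqrt{\frac{N}{d\ln(1/\delta)\ln N}}.$$
For $\delta\le1/2$ we have $BN/4\ge(c\gamma X)^2$ with an absolute $c>0$. Since $\lfloor y^2\rfloor\ge\lfloor y\rfloor$ for $y\ge0$, our bound implies theirs. The proof in [1] assumes that noise dominates the gradients. We instead impose explicit conditions on $T$, which hold beyond a threshold independent of $N$.

## 4. Algorithm Design

### 4.1 The Original Algorithm

In RR-DU, the clients $w_1,w_2,\dots$ on the route are independent. Each is $u$ with probability $p$, and is any given other client with probability $q=(1-p)/(N-1)$. With independent standard Gaussian vectors $\xi_t$, hop $t$ computes
$$\theta_t=\Pi_t\big(\psi_t(\theta_{t-1})+r_t\xi_t\big).\tag{3}$$

- **At $u$**, $r_t=\eta_t\sigma$, and $\Pi_t$ projects onto a trust ball $\mathbb B(\theta_{\rm ref},\varrho)$ or its intersection with $\Theta$. In *exact* mode, $\psi_t(\theta)=\theta-\eta_t\nabla\ell_{u\setminus f}(\theta)$. In *lightweight* mode, $\psi_t(\theta)=\theta+\eta_t\frac m{n_u}\nabla\ell_f(\theta)$. Here $\ell_{u\setminus f}$ averages the loss over $D_u\setminus D_f$, and $\ell_f$ averages it over $D_f$ or a minibatch of $D_f$.
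- **Elsewhere**, $r_t=0$, $\Pi_t$ projects onto $\Theta$, and $\psi_t$ is a descent step of size $\eta_t$ on an average of local minibatches.

The walk starts from $\theta_0=\theta_{\rm ref}=\mathcal A(D)$, where $\mathcal A$ is noiseless token SGD. We read $(\varepsilon_0,\delta_0)$ through the Gaussian calibration used in [1, Appendix B.2], for a sensitivity bound $\Delta$:
$$\sigma=\Delta\sqrt{2\ln(1.25/\delta_0)}/\varepsilon_0.\tag{4}$$

### 4.2 Motivation: Two Counterexamples

Both counterexamples use one instance. Let $\Theta=[-1,1]$, $\varrho=1$, and $\ell(\theta;z)=2+z\theta$ for $z\in\{0,1\}$. Outside $[-3/2,3/2]$, which no iterate leaves, extend $\ell$ to a nonnegative regular loss with $L=1$. All retained records equal $0$. The forget set is half of $D_u$, and all its records equal $z$. The cases $z=0$ and $z=1$ have the same retained data, so one certifier must serve both.

**Proposition 4.1 (The starting model leaks).** *Train on this instance by token SGD for $T_0$ hops, starting from $0$ at client $u$, with full local batches and stepsize $1/T_0$. In either mode and for every $\sigma$, any DCU certificate for RR-DU satisfies*
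$$(1+e^\varepsilon)\,\delta\ \ge\ \frac q{p+q}\big(1-(1-p-q)^T\big).$$

The right side exceeds $0.4$ when $p=1/N$ and $T\ge N$. In contrast, (1) would make both $\varepsilon$ and $\delta$ arbitrarily small as $\sigma$ grows.

One could read (1) as covering only the unlearning updates, from a start that does not depend on $D_f$. That reading also fails.

**Proposition 4.2 (Noiseless hops do not amplify).** *Run lightweight mode on this instance from $\theta_0=\theta_{\rm ref}=0$, with $\eta_t=1/(pT)$. Allow the other clients to use $r_t=\eta_t\sigma_1$, so that RR-DU is the case $\sigma_1=0$. Suppose that $pT\to\infty$, $qT\to\infty$ and*
$$\nu:=p\sigma^2+(1-p)\sigma_1^2=o(p^2T).$$
*Then every DCU certificate with bounded $\varepsilon$ has $\delta\ge\frac12-o(1)$.*

*Proof sketch.* In Proposition 4.1, the observer may get the token before $u$ does. In Proposition 4.2, one late observation reveals the sum of all earlier updates. See Appendix B.3.

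To contradict (1), let $p=1/N$ or let $p$ be fixed, and take
$$T=N^2,\qquad\sigma^2=pT/\sqrt N,\qquad\sigma_1=0,\qquad\delta_0=N^{-2},\qquad\delta'=1/N.$$
Then (1) promises $\varepsilon=O(N^{-1/4}\ln^{3/2}N)$ and $\delta=O(\ln N/N)$, which Proposition 4.2 rules out. Reading $\varepsilon_0$ as a Rényi level of fixed order only makes the promised $\varepsilon$ smaller.

The calibration (2) fails too. For fixed $\varepsilon$ and $\delta<1/2$ it gives $\sigma^2=\Theta(\mu)$. Proposition 4.2 excludes this as $N\to\infty$ whenever $\sigma_1^2/\sigma^2=o(pN/\ln N)$.

### 4.3 The Repaired Algorithm

Let $b$ bound the effect of the deletion on the trained model. Put $\kappa=\max\{1,pN\}$ and $\bar\eta=\max_t\eta_t$.

> **Algorithm 1 (Repaired RR-DU).**
> 1. Client $u$ sets $\theta_0=\theta_{\rm ref}=\Pi_\Theta(\mathcal A(D)+r_0\xi_0)$, with $r_0=b\sigma/\Delta$.
> 2. Run (3) for $T$ hops, with $r_t=\bar\eta\sigma\sqrt\kappa$ at clients other than $u$.

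The routing, the gradient steps and the noise at visits to $u$ are unchanged. With $p=1/N$ and a constant stepsize, all clients add the same noise. For $p\ge1/N$, the preceding paragraph shows that $\kappa$ cannot be reduced by more than a factor of order $\ln N$.

## 5. Theoretical Analysis

### 5.1 Assumptions and Setup

**Assumption 5.1.**

1. The loss is regular and $0<\eta_t\le2/\beta$.
2. $\Delta>0$ is a public upper bound on $Lm/n_u$, for example $L$.
3. The models $\mathcal A(D)$ and $\mathcal A(D\setminus D_f)$ can be coupled to lie within a public distance $b$.

Part 1 is also the hypothesis of the amplification result that [1] invokes. In part 3, $b=R$ is always allowed, and $b=0$ describes a common start.

Our certifier is the one chosen in [1]: run the unlearning algorithm from $\mathcal A(D\setminus D_f)$ with an empty forget set. Let $\psi'_t$ be its update maps, using the same route and the same minibatches of retained data. Then
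$$\|\psi_t(x)-\psi'_t(y)\|\le\|x-y\|+\eta_t\Delta\,\mathbf 1\{w_t=u\}.\tag{5}$$
Indeed, at a lightweight visit to $u$, the map $\psi'_t$ is the identity and $\psi_t$ moves each point by at most $\eta_t\Delta$. In every other case, $\psi_t=\psi'_t$ is a nonexpansive descent step.

### 5.2 Privacy on Views and Noise Calibration

**Theorem 5.2 (Corrected view-based amplification).** *Let $0<p\le p_0<1$, and let Assumption 5.1 hold. For every $N\ge2$, $T\ge1$, $\sigma>0$ and $\delta\in(0,1)$, Algorithm 1 is $(\varepsilon,\delta)$-DCU with*
$$\varepsilon=\frac S2+\sqrt{2S\lambda},\qquad S=C\,\frac{\Delta^2}{\sigma^2}\,(\mu+\lambda),$$
*where $C$ depends only on $p_0$. This holds even if the observer is told the whole route.*

*Proof sketch.* Shift the certifier's noise so that the two runs agree whenever the observer holds the token. In units of $\Delta^2/\sigma^2$, cancelling $k$ consecutive visits to $u$ immediately costs $k$. Spreading the cancellation over the next $g$ unobserved hops costs $k^2/(\kappa g)$. The cheaper costs are i.i.d. with mean $O(\ln N/N)$, and a change of variables turns their sum into the certificate. The full proof is in Appendix B.1.

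**Corollary 5.3 (The claimed bounds).** *In the setting of Theorem 5.2:*

*(a) If $\sigma$ is given by (4), $\delta_0,\delta'\le1/2$, and $1\le\mu\le\varepsilon_0^{-2}\ln(1/\delta')$, then (1) holds.*

*(b) For $\varepsilon\le\lambda$, the scale $\sigma=\frac\Delta\varepsilon\sqrt{8C\lambda(\mu+\lambda)}$ gives $(\varepsilon,\delta)$-DCU. This is (2) when $\Delta=L$, $\delta\le1/2$ and $\mu\ge\lambda$.*

Neither restriction on $\mu$ in (a) can simply be dropped (Remark B.1). Theorem 5.2 itself covers every horizon.

**Corollary 5.4 (Noise only at $u$).** *Keep step 1 of Algorithm 1, but let the other clients add no noise. Assume only $\|\nabla\ell\|\le L$ and parts 2 and 3 of Assumption 5.1. Then the conclusion of Theorem 5.2 holds with $S=\frac{\Delta^2}{\sigma^2}(1+2pT+\lambda)$.*

For fixed $(\varepsilon,\delta)$ and $pT\ge1$, a scale $\sigma=O(\Delta\sqrt{pT})$ therefore suffices. Proposition 4.2 shows that this order is optimal when $\delta<1/2$ and $pT,qT\to\infty$.

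### 5.3 Comparison with the Earlier Argument

The argument in [1] applies the bound of [2] to RR-DU. That bound relies on noise added between the sensitive update and its observation, which RR-DU omits at all clients but $u$. The argument also does not account for the different starting models.

Our proof uses the update maps only through (5). It therefore also covers network-private SGD with a constant stepsize, by taking $p=1/N$, $b=0$ and $\Delta=2L$. For $S\le\lambda$, this recovers the SGD amplification bound of [2] up to a constant. Thus we reprove the result on which [1] relies. An explicit shift replaces amplification by iteration, and a Chernoff bound for i.i.d. costs replaces weak convexity and composition.

## 6. Conclusion and Future Work

The main theorem of [1] fails for RR-DU. Its bound holds, with a short proof, once the starting model is perturbed and the other clients add noise.

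The repair has costs. It moves noise from $u$ to the other clients without reducing the total, so it does not restore the utility bounds that [1] derives from (2). The initial perturbation is small only when training is stable, and the amplified bound assumes convexity. We do not know whether the block argument extends to general graphs.

## Appendix A. Tools

Projection onto a closed convex set is nonexpansive. So is $x\mapsto x-\eta\nabla f(x)$, when $f$ is convex and $\beta$-smooth and $0\le\eta\le2/\beta$ (see [14]). We also use the following standard consequence of the discrete Girsanov formula.

**Lemma A.1 (Shifting Gaussian noise).** *Let $\xi=(\xi_0,\dots,\xi_T)$ be independent standard Gaussian vectors. Let each $h_t$ be a measurable function of $\xi_0,\dots,\xi_{t-1}$, with $\sum_t\|h_t\|^2\le S$ always. Then, for $\lambda>0$, $\varepsilon=S/2+\sqrt{2S\lambda}$ and every measurable $E$,*
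$$\mathbb P[\xi+h\in E]\le e^\varepsilon\,\mathbb P[\xi\in E]+e^{-\lambda}.$$

*Proof.* Put $Y=\sum_t\langle h_t,\xi_t\rangle$ and $V=\sum_t\|h_t\|^2$. The map $\xi\mapsto\xi+h$ translates each coordinate by a function of the earlier ones, so it is a bijection that preserves Lebesgue measure. The Gaussian density at $\xi+h$ is $e^{-Y-V/2}$ times the density at $\xi$. Hence
$$\mathbb E\big[\mathbf 1\{\xi+h\in E\}\,e^{-Y-V/2}\big]=\mathbb P[\xi\in E].\tag{6}$$
Apply (6) to the shift $-\alpha h$ and the whole space. This gives $\mathbb Ee^{\alpha Y}\le e^{\alpha^2S/2}$ for all $\alpha$, so $\mathbb P[Y>\sqrt{2S\lambda}]\le e^{-\lambda}$. Outside that event, $e^{-Y-V/2}\ge e^{-\varepsilon}$, and (6) gives the claim. ∎

## Appendix B. Proofs of Main Results

### B.1 Proof of Theorem 5.2

Fix an observer $v\ne u$, put $\zeta=\Delta/\sigma$, and extend the route to an infinite i.i.d. sequence.

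A *block* is a maximal run of $k\ge1$ visits to $u$, together with the $g\ge0$ hops that follow it before the next visit to $u$ or $v$. The blocks are disjoint, contain every visit to $u$, and contain no visit to $v$. The *cost* of a block is
$$c=\min\Big\{k,\frac{k^2}{\kappa g}\Big\},\qquad\text{with }c=k\text{ if }g=0.$$
Let $c_1,c_2,\dots$ be the successive costs, and let $M$ count the visits to $u$ in hops $1,\dots,T$.

**Step 1: Make the two views equal.** Condition on the route, the minibatches and the two coupled trained models. Run Algorithm 1 with noise $\xi$, giving iterates $x_t$. Run the certifier with noise $\xi+h$, giving iterates $y_t$.

Choose $h_0=(\mathcal A(D)-\mathcal A(D\setminus D_f))/r_0$, or $h_0=0$ if $b=0$. Then $\|h_0\|\le\zeta$ and $x_0=y_0$, so the two trust balls coincide. For $t\ge1$, set
$$\omega_t=\psi_t(x_{t-1})-\psi'_t(y_{t-1}),\qquad h_t=a_t\omega_t/r_t,$$
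where $a_t\in[0,1]$ depends only on the route. Then $h_t$ depends only on earlier noise, and (3) gives
$$\|x_t-y_t\|\le(1-a_t)\|\omega_t\|.$$

Take $a_t=0$ except as specified below. If the runs agree at the start of a block, either of two rules makes them agree at its end.

- *Cancel at once.* Take $a_t=1$ at the $k$ visits to $u$. By (5), each shift has norm at most $\zeta$. The squared norms sum to at most $\zeta^2k$.
- *Cancel later, if $g\ge1$.* By (5), the gap after the $k$ visits is at most $\Gamma=k\bar\eta\Delta$. On the remaining hops, take $a_t=\frac1g,\frac1{g-1},\dots,1$. By induction, the gap is at most $j\Gamma/g$ when $j$ hops remain. Each shift thus has norm at most $\Gamma/(g\bar\eta\sigma\sqrt\kappa)$, and the squared norms sum to at most $\zeta^2k^2/(\kappa g)$.

Use the cheaper rule in each block, stopping at time $T$. Outside blocks, equal iterates stay equal. The runs therefore agree before and after every hop at $v$, so the views are identical. At most $M$ blocks begin by time $T$, and hence
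$$\sum_{t=0}^T\|h_t\|^2\le\zeta^2\Big(1+\sum_{i\le M}c_i\Big).\tag{7}$$

**Step 2: Bound the total cost.** The route starts afresh after the first hop of each block, so the costs are i.i.d. Within a block, $k$ and $g$ are independent, and for $j\ge1$,
$$\mathbb P[k=j]\le p_0^{\,j-1},\qquad\mathbb P[g=0]=\frac1{N-1},\qquad\mathbb P[g=j]\le p+q\le\frac{2\kappa}N.$$
Let $W=1$ if $g=0$, and $W=1/(\kappa g)$ otherwise. Splitting into $g=0$, $1\le g\le N$ and $g>N$ gives
$$\mathbb EW\le\frac1{N-1}+\frac2N\sum_{j=1}^N\frac1j+\frac1N\le\frac{10\ln N}N.$$

Put $\alpha=\frac12\ln(1/p_0)$ and $K=\sum_{j\ge1}j^2e^{\alpha j}p_0^{\,j-1}<\infty$. Since $c\le k$, $c\le k^2W$ and $e^x-1\le xe^x$,
$$\mathbb Ee^{\alpha c}\le1+\alpha\,\mathbb E[k^2e^{\alpha k}]\,\mathbb EW\le\exp\Big(\frac{10\alpha K\ln N}N\Big).$$
Also $\mathbb Ee^M=(1+(e-1)p)^T\le e^{2pT}$. With $n=\lfloor2pT+\lambda\rfloor$, Markov's inequality gives
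$$\mathbb P[M>n]\le e^{-\lambda},\qquad\mathbb P\Big[\sum_{i\le n}c_i>\frac{10Kn\ln N}N+\frac\lambda\alpha\Big]\le e^{-\lambda}.$$
So, outside a set of routes of probability at most $2e^{-\lambda}$, the right side of (7) is at most $S=C\zeta^2(\mu+\lambda)$, where $C=20K+1+1/\alpha$.

**Step 3: Remove the shift.** On each remaining route, the real view is the certifier's view evaluated at $\xi+h$, and Lemma A.1 applies. Averaging over the conditioning gives the inequality of Definition 3.1, with additive term $e^{-\lambda}+2e^{-\lambda}=\delta$. The event may depend on the route, since we conditioned on it. Condition (5) is symmetric in the two runs, so the reverse inequality follows in the same way. ∎

### B.2 Proofs of Corollaries 5.3 and 5.4

*Corollary 5.3(a).* Apply Theorem 5.2 with $\delta=\max\{\delta_0,\delta'\}\le\mu\delta_0+\delta'$. Then $\lambda\le2\ln(1.25/\delta_0)$ and $\lambda\le3\ln(1/\delta')$. The first inequality and (4) give $\zeta^2\lambda\le\varepsilon_0^2$. Since $\mu+\lambda\le2\mu\lambda$, we get $S\le2C\varepsilon_0^2\mu$, and so
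$$\varepsilon\le C\varepsilon_0^2\mu+\sqrt{12C}\,\varepsilon_0\sqrt{\mu\ln(1/\delta')}.$$
The upper bound on $\mu$ gives $\varepsilon_0^2\mu\le\varepsilon_0\sqrt{\mu\ln(1/\delta')}$, which proves (1).

*Corollary 5.3(b).* Here $S=\varepsilon^2/(8\lambda)$, so $S/2+\sqrt{2S\lambda}\le\varepsilon/16+\varepsilon/2\le\varepsilon$.

*Corollary 5.4.* Cancel at once in every block, and set $h_t=0$ away from $u$. The runs then agree at every hop. Thus (5) is needed only for $x=y$, where it follows from the gradient bound. The squared shifts sum to at most $\zeta^2(1+M)$, and $M\le2pT+\lambda$ except with probability $e^{-\lambda}$. Conclude as in Step 3. ∎

### B.3 Proofs of Propositions 4.1 and 4.2

Let $P_z$ be the law of the observer's view when the forgotten records equal $z$. Both $P_0$ and $P_1$ must be $(\varepsilon,\delta)$-close to the same certifier. Chaining the two comparisons gives (8). Adding the bounds on the certifier's probabilities of $E$ and $E^c$ gives (9):
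$$P_1(E)\le e^{2\varepsilon}P_0(E)+(1+e^\varepsilon)\delta,\tag{8}$$
$$1\le e^\varepsilon\big(P_0(E)+P_1(E^c)\big)+2\delta.\tag{9}$$

*Proof of Proposition 4.1.* Training returns $-zj/(2T_0)$, where $j\ge1$ counts its visits to $u$. Let $E$ be the event that $v$ sees a value in $\{-j/(2T_0):1\le j\le T_0\}$.

If $z=0$, the unlearning iterates form a projected Gaussian walk from $0$. Their laws have no atoms outside $\{0,\pm1\}$, so $P_0(E)=0$.

If $z=1$, then $E$ occurs whenever the route reaches $v$ before $u$, because the other clients leave the model unchanged. The probability of this within $T$ hops is $\sum_{t=1}^T(1-p-q)^{t-1}q$. Now apply (8). ∎

*Proof of Proposition 4.2.* Let $M_t$ count the visits to $u$ up to time $t$. Until a projection acts,
$$\theta_t=\frac{zM_t}{2pT}+\sum_{i=1}^tr_i\xi_i.$$
The noise terms are independent and centered, with total variance $\nu/(p^2T)\to0$. By Kolmogorov's maximal inequality, all their partial sums lie in $(-\frac1{10},\frac1{10})$ with probability $1-o(1)$.

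Since $pT\to\infty$, we also have $M_{\lfloor T/2\rfloor}\ge\frac25pT$ and $M_T\le\frac32pT$ with probability $1-o(1)$. Since $qT\to\infty$, the observer is visited after time $\lfloor T/2\rfloor$ with probability $1-o(1)$.

On these events $|\theta_t|<\frac34+\frac1{10}$, so no projection acts. If $z=1$, the observer sees a value above $\frac15-\frac1{10}=\frac1{10}$. If $z=0$, it never does. For the event $E$ that it sees such a value, $P_0(E)+P_1(E^c)\to0$. Now apply (9). ∎

**Remark B.1 (The range of $\mu$).** Run Algorithm 1 on the same instance in lightweight mode, from the start $0$, with $b=0$ and $\Delta=1$.

*Large $\mu$.* Fix $N,p,\sigma$, take $\eta_t=1/(pT)$, and let $T\to\infty$. Chernoff bounds and the Gaussian maximal inequality make the failure probabilities in the last proof $e^{-\Omega(T)}$. Then (9) forces $\varepsilon=\Omega(T)$ whenever $\delta\le1/4$. But (1), with $\delta_0=T^{-2}$ and $\delta'=1/T$, would give $\varepsilon=O(\sqrt T\ln T)$ and $\delta\to0$.

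*Small $\mu$.* Take $T=2$, $p=1/N$, $\sigma=1$ and $\delta_0=\delta'=N^{-3}$. The observer receives a positive value from $u$ with probability $N^{-2}\Phi(z/2)$, where $\Phi$ is the standard normal distribution function. Formula (1) would give $\varepsilon\to0$ and $\delta=O(N^{-3})$, contradicting (8).

### B.4 Proof of Theorem 3.3

Let $m=\lfloor BN/4\rfloor$, which we may assume is at least $1$. Choose
$$G=\frac{\gamma\sqrt T}{4RH},\qquad\eta_t=\frac R{G\sqrt t},\qquad\sigma^2=\frac{G^2}{2d}=\frac{32BTL^2\lambda}{\varepsilon^2}.$$
The conditions on $T$ give $\eta_t\le2/\beta$ and $G^2\ge2L^2$. The noisy gradients therefore have second moment at most $L^2+d\sigma^2\le G^2$.

**Step 1: Certificate.** The deletion affects at most $m$ clients. As in Appendix B.1, they are visited at most $2mT/N+\lambda\le BT$ times, except with probability $e^{-\lambda}$. Cancel each such visit at once, with a shift of norm at most $2L/\sigma$. The two transcripts then coincide, and the squared shifts sum to at most $4L^2BT/\sigma^2=\varepsilon^2/(8\lambda)$. Lemma A.1, applied in both directions, gives the $(\varepsilon,\delta)$ certificate.

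**Step 2: Optimization.** We use [15, Theorem 2]. For a convex function on a closed convex set of diameter $R$, consider projected SGD with stepsizes $a/\sqrt t$ and unbiased gradients of second moment at most $G^2$. For $j>1$, its $j$-th iterate has expected error at most $(R^2/a+aG^2)(2+\ln j)/\sqrt j$.

Apply this to $F=\frac1N\sum_w\ell_w$, with $a=R/G$ and $j=T+1$. The bound decreases in $j$, and $\mathbb E\min_\Theta F\le\mathcal L^*$. Hence
$$\mathbb EF(\theta_T)\le\mathcal L^*+\frac{2RGH}{\sqrt T}=\mathcal L^*+\frac\gamma2.$$

**Step 3: Generalization.** We follow the stability argument of [14]. Replace $D_w$ by an independent copy, keep the route, noise and minibatch indices, and call the output $\theta'_T$. The distance between the runs grows only at visits to $w$, by at most $2L\eta_t$ at hop $t$. Also, $\theta'_T$ has the law of $\theta_T$ and is independent of $D_w$. Therefore
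$$\mathbb E\mathcal L(\theta_T)=\mathbb E\ell_w(\theta'_T)\le\mathbb E\ell_w(\theta_T)+\frac{2L^2}N\sum_{t=1}^T\eta_t\le\mathbb E\ell_w(\theta_T)+\frac{16L^2R^2H}{\gamma N}.$$
Since $N\ge4/B$, the last term is at most $\gamma/2$. Averaging over $w$ and using Step 2 gives $\mathbb E\mathcal L(\theta_T)-\mathcal L^*\le\gamma$. The output does not depend on the choice of $D_f$, so the capacity is at least $m$. ∎
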